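\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Iinf}{\underline{I}}

\begin{document}

\title{A One-Lemma Proof of the Information-Spectrum Formula for the
Capacity Region of the Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a formula of Ma, Lin,
Liang, Huang and Bai. The formula concerns a two-user interference channel
with finite alphabets and arbitrary memory, under vanishing average error
probability. It describes the capacity region as a union of rectangles whose
sides are spectral inf-mutual information rates. We replace the usual pair of
coding lemmas by one estimate for the posterior probability of the
transmitted message, valid for any two independent random codebooks. Taking
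i.i.d.\ codewords gives the direct part, boundary points included. Taking
constant codebooks gives the converse. No threshold decoder, union bound or
Verd\'u--Han lemma is needed.
\end{abstract}

\section{Introduction}

In an interference channel~(IC), two senders share a medium, and each has a
message for its own receiver. The model goes back to Shannon~\cite{Shannon61},
and Ahlswede~\cite{Ahlswede} gave a limiting expression for its capacity
region in the memoryless case. For channels with arbitrary memory, the
standard tool is the information spectrum of Han and Verd\'u~\cite{HV93}. It
led to capacity formulas for the single-user channel in 1994~\cite{VH94}, for
the multiple-access channel in 1998~\cite{Han98}, and for networks without
relays, the IC among them, in 2006~\cite{SV06}.

In~\cite{Ma13} (see also~\cite{Lin12}), Ma, Lin, Liang, Huang and Bai
expressed the capacity region of the general two-user IC with finite alphabets
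as a union of rectangles. Their proof rests on two separately proved lemmas: a
random-coding bound of Feinstein type for a threshold decoder, and a converse
bound of Verd\'u--Han type. The same pattern is used in recent work, such as
that of Han and Yagi~\cite{HY26} on multiple-access channels.

In this paper, we prove the theorem of~\cite{Ma13} from a single lemma. Let
$L$ be the likelihood ratio of the transmitted codeword, and let $S$ be the sum
of the likelihood ratios of the other $M-1$ codewords of the same sender. The
lemma says that the least error probability is within a factor of two of
$\E[S/(L+S)]$. It then remains to look at $S$:
\[
\begin{array}{lll}
\text{for i.i.d.\ codewords,} & \E[S\mid L]=M-1 & \text{(direct part);}\\
\text{for a fixed codebook,}  & S=M-L           & \text{(converse).}
\end{array}
\]

The ingredients have earlier sources. The factor of two is the
nearest-neighbor inequality of Cover and Hart~\cite{CH67}, applied to decoding
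in~\cite{MM17,LCV17}. Yassaee, Aref and Gohari~\cite{YAG13} proved
achievability by averaging the posterior probability of the transmitted
message over a random codebook. The form of the random-coding bound that we
obtain is also known~\cite{LF12,SMG15,Cheng22}. The closest work is that of
Molina and Guill\'en i F\`abregas~\cite{MG26} on single-user mismatched
stochastic decoding. In the matched case, they write the success probability
of a fixed code as $\E[L/M]$. They then prove bounds of Feinstein and
Verd\'u--Han type and deduce a capacity formula from that pair of bounds.
Another quantity that serves both directions, the pairwise error probability,
is used in~\cite{SB13,EF26}. We claim no new inequality. Our contribution is
the shorter route, in which both halves of the IC theorem are read directly
from one statement about arbitrary independent codebooks.

Sec.~\ref{sec:def} fixes the model. Sec.~\ref{sec:main} contains the theorem
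and its proof, and Sec.~\ref{sec:disc} compares the proof with earlier ones.
Sec.~\ref{sec:concl} gives the conclusions.

Throughout, $P_X$ is the probability mass function of $X$, logarithms are
natural, and $t^+=\max\{t,0\}$. The index $k\in\{1,2\}$ labels the users. The
quantities $M_k,\varepsilon_k,V_k,Q_k,L_k,S_k$ and $e_k$ introduced below
depend on the block length $n$, which we leave out of their notation.

\section{Definitions and Problem Statement}\label{sec:def}

\subsection{The General IC}

The alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y_1,\mathcal Y_2$ are finite.
A \emph{general IC} is any sequence $\mathbf W=\{W^n\}_{n\ge1}$ of transition
probabilities $W^n(\mathbf y_1,\mathbf y_2|\mathbf x_1,\mathbf x_2)$ from
$\mathcal X_1^n\times\mathcal X_2^n$ to $\mathcal Y_1^n\times\mathcal Y_2^n$.

\begin{definition}
A \emph{code} of length $n$ gives each user $k$ a codebook
$(\mathbf x_k(1),\dots,\mathbf x_k(M_k))$ of words in $\mathcal X_k^n$ and a
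decoder $g_k:\mathcal Y_k^n\to\{1,\dots,M_k\}$. The messages $J_1,J_2$ are
independent, with $J_k$ uniform on $\{1,\dots,M_k\}$, and Sender~$k$ transmits
$\mathbf x_k(J_k)$. The error probabilities are
$\varepsilon_k=\Pr\{g_k(Y_k^n)\ne J_k\}$.
\end{definition}

Codewords may repeat. Remark~1 shows that forbidding this leaves the capacity
region unchanged.

\begin{definition}
The \emph{capacity region} $\mathcal C(\mathbf W)$ consists of the pairs
$(R_1,R_2)$ of nonnegative numbers for which some sequence of codes, one for
each $n$, satisfies
\begin{equation}\label{eq:ach}
\lim_{n\to\infty}\varepsilon_k=0,\qquad
\liminf_{n\to\infty}\frac1n\log M_k\ge R_k,\qquad k=1,2.
\end{equation}
\end{definition}

\subsection{Information-Spectrum Preliminaries}

Let $\mathcal S_I$ be the set of pairs of input sequences
$\mathbf X_k=\{X_k^n\}_{n\ge1}$, $k=1,2$, such that $X_1^n$ and $X_2^n$ are
independent for every $n$. For such a pair, with outputs $Y_1^n,Y_2^n$, the
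first user sees the channel
\begin{equation}\label{eq:V}
V_1(\mathbf y_1|\mathbf x_1)=\sum_{\mathbf x_2,\mathbf y_2}
P_{X_2^n}(\mathbf x_2)\,W^n(\mathbf y_1,\mathbf y_2|\mathbf x_1,\mathbf x_2),
\end{equation}
and $V_2$ is defined symmetrically. The output distribution and the
\emph{likelihood ratio} of user $k$ are
\begin{equation}\label{eq:QL}
Q_k(\mathbf y)=\sum_{\mathbf x}P_{X_k^n}(\mathbf x)V_k(\mathbf y|\mathbf x),
\qquad
L_k=\frac{V_k(Y_k^n|X_k^n)}{Q_k(Y_k^n)}.
\end{equation}
Both $Q_k(Y_k^n)$ and $L_k$ are positive with probability one.

\begin{definition}
The \emph{spectral inf-mutual information rate} of user $k$ is
\begin{equation}\label{eq:I}
\Iinf(\mathbf X_k;\mathbf Y_k)=
\sup\Big\{\beta:\ \lim_{n\to\infty}\Pr\{L_k<e^{n\beta}\}=0\Big\},
\end{equation}
that is, the limit inferior in probability of $\frac1n\log L_k$.
\end{definition}

\section{The Capacity Region of the General IC}

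\subsection{The Main Theorem}\label{sec:main}

\begin{theorem}[{\cite[Theorem~1]{Ma13}}]\label{thm:main}
For every general IC $\mathbf W$ with finite alphabets,
\[
\mathcal C(\mathbf W)=\bigcup_{(\mathbf X_1,\mathbf X_2)\in\mathcal S_I}
\big\{(R_1,R_2):\ 0\le R_k\le\Iinf(\mathbf X_k;\mathbf Y_k),\ k=1,2\big\}.
\]
\end{theorem}

Both inclusions come from the following experiment. Fix $n,M_1,M_2$. Let
$C_k=(X_k(1),\dots,X_k(M_k))$ be a random codebook with \emph{any}
distribution, let $J_k$ be a uniform message, and let $C_1,C_2,J_1,J_2$ be
mutually independent. Send $X_k^n=X_k(J_k)$, $k=1,2$, through $W^n$. These
inputs are independent, so \eqref{eq:V} and \eqref{eq:QL} apply to them. Put
\[
S_k=\sum_{m\ne J_k}\frac{V_k(Y_k^n|X_k(m))}{Q_k(Y_k^n)}.
\]

\begin{lemma}\label{lem:post}
Let $e_k$ be the least error probability of a rule that guesses $J_k$ from
$(C_k,Y_k^n)$. Then
\[
e_k\ \le\ \E\Big[\frac{S_k}{L_k+S_k}\Big]\ \le\ 2e_k .
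\]
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:post}]
The other sender's input is independent of $(C_k,J_k)$. Given $(C_k,J_k)$, the
output $Y_k^n$ therefore has distribution $V_k(\cdot|X_k(J_k))$. By Bayes'
rule, the posterior probability $p_m=\Pr\{J_k=m\mid C_k,Y_k^n\}$ is
proportional to $V_k(Y_k^n|X_k(m))$, and so $p_{J_k}=L_k/(L_k+S_k)$. Write
$p^*=\max_m p_m$. The best rule picks a most probable message, so
$e_k=1-\E[p^*]$. Conditioning on $(C_k,Y_k^n)$ gives
$\E[p_{J_k}]=\E[\sum_m p_m^2]$. Now take expectations in
\[
2p^*-1\ \le\ (p^*)^2\ \le\ \sum_m p_m^2\ \le\ p^*
\]
and subtract from one.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]

1) \emph{Direct part: i.i.d.\ codewords.} Let
$(\mathbf X_1,\mathbf X_2)\in\mathcal S_I$ and
$0\le R_k\le\Iinf(\mathbf X_k;\mathbf Y_k)$. Let $\delta_n$ be the infimum,
over all codes of length $n$, of
\[
\sum_{k=1}^2\Big[\varepsilon_k+\Big(R_k-\frac1n\log M_k\Big)^{+}\Big].
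\]
It is enough to show that $\delta_n\to0$, since codes within $1/n$ of the
infimum then satisfy \eqref{eq:ach}.

Fix $\gamma>0$ and take $M_k=\lceil e^{n(R_k-\gamma)}\rceil$. Draw all
codewords independently, those of $C_k$ from $P_{X_k^n}$, so that the
transmitted words have the given input distributions. Given
$(J_k,X_k^n,Y_k^n)$, each of the other words of $C_k$ still has distribution
$P_{X_k^n}$. By \eqref{eq:QL}, each term of $S_k$ has conditional mean one, so
\[
\E[S_k\mid L_k]=M_k-1\le e^{n(R_k-\gamma)}.
\]
The ratio $S_k/(L_k+S_k)$ is at most $1$ and at most $S_k/L_k$. Hence
Lemma~\ref{lem:post} gives
\begin{equation}\label{eq:direct}
e_k\le\E\big[\min\{1,\ e^{n(R_k-\gamma)}/L_k\}\big].
\end{equation}
The right side tends to zero, because by \eqref{eq:I} we have
$L_k\ge e^{n(R_k-\gamma/2)}$ with probability tending to one. Each realization
of $(C_1,C_2)$, together with the optimal guessing rules, is a code, and
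$\varepsilon_1+\varepsilon_2$ has mean $e_1+e_2$ over these codes. Thus
$\delta_n\le e_1+e_2+2\gamma$, and $\limsup_n\delta_n\le2\gamma$. This holds
for every $\gamma>0$, so $\delta_n\to0$.

2) \emph{Converse: constant codebooks.} Take codes satisfying \eqref{eq:ach},
and let $C_1,C_2$ be their codebooks. The transmitted words define a pair
$(\mathbf X_1,\mathbf X_2)\in\mathcal S_I$. For this pair
$Q_k=\frac1{M_k}\sum_m V_k(\cdot|\mathbf x_k(m))$, which says that
$L_k+S_k=M_k$. Since $e_k\le\varepsilon_k$, Lemma~\ref{lem:post} gives
\begin{equation}\label{eq:converse}
\E\Big|1-\frac{L_k}{M_k}\Big|=\E\Big[\frac{S_k}{L_k+S_k}\Big]
\le2\varepsilon_k\to0 .
\end{equation}
So $L_k/M_k\to1$ in probability. The sequences $\frac1n\log L_k$ and
$\frac1n\log M_k$ then differ by a term that tends to zero in probability,
and therefore
\begin{equation}\label{eq:corner}
\Iinf(\mathbf X_k;\mathbf Y_k)=\liminf_{n\to\infty}\frac1n\log M_k\ge R_k,
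\qquad k=1,2 .
\end{equation}
This places $(R_1,R_2)$ in the rectangle of $(\mathbf X_1,\mathbf X_2)$.
\end{IEEEproof}

\subsection{Comparison and Remarks}\label{sec:disc}

The proof in~\cite{Ma13} makes two different estimates. For the direct part, it
defines threshold sets, splits the error event into a miss and a union of
false alarms, and bounds the latter by a change of measure. For the converse,
it defines a second family of threshold sets and intersects them with the
decoding regions. The short achievability arguments
of~\cite{LF12,YAG13,LA18,Cheng22} can replace the first estimate, but they
leave the second to be proved separately. In the proof above, both estimates
are replaced by the last display in the proof of Lemma~\ref{lem:post}. The
converse needs no further bound, and it yields the equality in
\eqref{eq:corner}.

The proof also covers two details left implicit in~\cite{Ma13}. The direct part
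there constructs codes of rates $R_k-2\gamma$, and a further limiting step is
needed to reach $R_k$. Here $\delta_n$ supplies that step, in a standard way,
with no separate case for $R_k=0$ or for the boundary of a rectangle. The
converse there uses $P_{X_k^n}(\mathbf x_k(m))=1/M_k$, which requires distinct
codewords, whereas the identity $L_k+S_k=M_k$ does not.

\textbf{Remark 1} (distinct codewords). Theorem~\ref{thm:main} also holds if
codewords must be distinct. Suppose that a code with
$\varepsilon_1,\varepsilon_2<1$ has $D_k$ distinct words for user $k$. The
decoding regions of messages that share a word are disjoint, so
$1-\varepsilon_k\le D_k/M_k$. Keep one copy of each word, and let the new
decoder output the word of the message chosen by $g_k$. Each pair of words had
probability at least $1/(M_1M_2)$ and now has probability $1/(D_1D_2)$. The
new error probabilities are therefore at most
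\[
\frac{M_1M_2}{D_1D_2}\,\varepsilon_k\le
\frac{\varepsilon_k}{(1-\varepsilon_1)(1-\varepsilon_2)} .
\]
As $D_k\ge(1-\varepsilon_k)M_k$, condition \eqref{eq:ach} is preserved.

\textbf{Remark 2} (scope). The proof applies to any fixed number $K$ of
sender--receiver pairs with finite alphabets and independent messages. One
averages over all other inputs in \eqref{eq:V} and replaces $2\gamma$ by
$K\gamma$. The factor of two in Lemma~\ref{lem:post} is harmless because the
error probabilities vanish. We make no claim about the region for a fixed
positive error probability, where that factor would matter.

\section{Conclusions}\label{sec:concl}

We have reproved the information-spectrum formula for the capacity region of
the general two-user IC with finite alphabets, using one lemma on the posterior
probability of the transmitted message. The direct part and the converse are
two evaluations of the same sum of likelihood ratios, the first in the mean and
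the second exactly.

\end{document}
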